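# Keep the Labels or Only Their Scores? Minimax Rates for Conditional Calibration of a Black Box

Claude

*Autonomous unpublished manuscript*

## Abstract

Score adaptation and localized calibration both begin by replacing each label with its nonconformity score. We determine what this reduction costs when the data are smooth but the frozen score need not be. The response is bounded, its conditional density is $\beta$-Hölder in a $d$-dimensional covariate, and the score satisfies standard growth and length conditions. The loss is the root mean square error in conditional coverage and oracle-relative length. With $N$ labels, the minimax rate is $N^{-\beta/(2\beta+d)}$. With their scores alone, the exponent becomes $\min\{\beta/(2\beta+d),1/4\}$ in the worst case over scores, although the score function is known. For Euclidean residuals in $\mathbb R^k$ with an arbitrary predictor, scores cost nothing in rate when $k\le2$. When $k\ge3$, the ceiling $1/4$ is replaced by $k/(4k-4)$. Both ceilings occur with a response independent of the covariate. Our upper and lower bounds match up to constants, except for one logarithm at each transition, and the upper bounds are attained by marginally valid procedures.

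## 1 Introduction

A split conformal set is valid on average over the covariate for every data law (Vovk et al., 2005). Informative coverage at each covariate value requires assumptions (Lei and Wasserman, 2014; Barber et al., 2021).

Anonymous (2026) asks how to spend $N$ fresh observations once a score $S$, such as the residual of a black-box predictor, has been frozen. That paper analyses two routes. One subtracts an estimate of the conditional score quantile $q_S$ and then calibrates globally (Han et al., 2022; Plassier et al., 2025a). The other is randomly localized conformal prediction (RLCP; Hore and Barber, 2025). If $q_S$ is $\beta_q$-Hölder, the first route attains $N^{-\phi(\beta_q)}$ up to logarithms, where
$$\phi(b):=\frac{b}{2b+d}.$$

Smoothness of $q_S$ is a hypothesis about the black box as well as the data, and Section D.7 of that paper notes that it has to be checked. A piecewise constant predictor can make $q_S$ discontinuous even when $Y$ is independent of $X$. We ask how far these rates can be improved, or retained without this hypothesis, by using smoothness of the data instead.

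The answer depends on a step that the two routes share: they see $Y_i$ only through $S_i=S(X_i,Y_i)$. A method that keeps the labels can instead *re-score* them, computing $S(x,Y_i)$ at the test covariate $x$.

We make three contributions, under the assumptions stated below.

**1** For arbitrary scores, we find the minimax exponent of score-only calibration (Theorem 2). Smoothness of the data replaces smoothness of $q_S$ up to the exponent $1/4$, and no further. When $\beta_q\ge d/2$, no score-only method improves on $N^{-\phi(\beta_q)}$, even if it knows that $Y$ is independent of $X$ (Proposition 3). Labels give $N^{-1/2}$ in that case.

**2** Suppose only the probabilities of the score's sublevel sets are $\beta$-Hölder, with $\beta\le1$. Then the loss is polynomial in every dimension: the exponent falls from $\beta/(2\beta+d)$ to $\beta/(4\beta+d)$ (Proposition 4).

**3** For the score $\|y-\mu(x)\|$ on $\mathbb R^k$, we find a transition at $k=3$ (Theorem 5). For $k\le2$, a spectral estimator attains $N^{-\phi(\beta)}$ from scores alone, for every measurable predictor. For $k\ge3$, the exact ceiling is $k/(4k-4)$. When $d\ge k-1$, an affine predictor already forces it (Proposition 6).

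**Related work.** The closest work on re-scoring is Ohn (2026). Its two-stage calibration regresses the indicators that responses fall in the candidate sets of the target covariate. For density-level scores and jointly Hölder densities, it attains $(\log N/N)^{\phi(\beta)}$ uniformly in $x$, with a matching lower bound. We claim neither re-scoring nor the exponent $\phi$ (Stone, 1982) as new. Our results determine when that exponent requires the labels.

Minimax lower bounds for calibrating a fixed score appear in Liu et al. (2023), Areces et al. (2024) and Isaev et al. (2026). Min et al. (2026), Conrad et al. (2026) and Laplante (2026) give upper bounds under regularity of the conditional score law or its quantile. To our knowledge, no earlier bound separates all score-only methods from methods that keep the labels. Section A credits the tools we use.

**Data and scores.** Let $\mathcal X=[0,1]^d$, $\mathcal Y=[-R,R]^k$ and $\tau=1-\alpha\in(0,1)$. A *problem* is a pair $(P,S)$. Here $P$ is a law on $\mathcal X\times\mathcal Y$ with a jointly measurable conditional density $f(y\mid x)$, and $S:\mathcal X\times\mathcal Y\to\mathbb R$ is measurable. Write
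$$F(t\mid x)=\mathbb P(S(x,Y)\le t\mid X=x),\qquad \mathcal C_S(x,t)=\{y\in\mathcal Y:S(x,y)\le t\}.$$
Let $q_S(x)$ be the left $\tau$-quantile of $F(\cdot\mid x)$. The oracle is $C_S^\circ(x)=\mathcal C_S(x,q_S(x))$. The length $|C|$ of a set is its Lebesgue measure.

The ball $\mathcal H^b(L)$ contains the functions whose derivatives through order $\lceil b\rceil-1$ are bounded by $L$, the highest ones being $(b-\lceil b\rceil+1)$-Hölder with constant $L$. The following conditions are imposed at every $x\in\mathcal X$. All but **H** come from Anonymous (2026).

**A1.** *$F(\cdot\mid x)$ is $\sigma_{\rm up}$-Lipschitz, $|q_S(x)|\le M$, and $|F(q_S(x)+u\mid x)-\tau|\ge\sigma_{\rm low}|u|$ for $|u|\le r_0$.*

**A2.** *The map $t\mapsto|\mathcal C_S(x,t)|$ is $L_{\rm len}$-Lipschitz.*

**Q**$(\beta_q)$**.** *$q_S\in\mathcal H^{\beta_q}(L)$. For $\beta_q=0$, nothing is required.*

**H**$(\beta)$**.** *$f(y\mid\cdot)\in\mathcal H^\beta(L)$ for every $y\in\mathcal Y$.*

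Condition **H** concerns the data alone and implies $f\le L$.

## 2 Arbitrary Scores and the Fourth-Root Ceiling

**Definition 1** (Score-only procedure)**.** *A procedure knows the function $S$, receives $N$ i.i.d. observations, may randomize independently, and returns sets $\widehat C(x)\subset\mathcal Y$. It is* score-only *if it uses the observations only through $(X_i,S_i)_{i\le N}$.*

This covers both routes of Anonymous (2026), with any quantile learner. It also covers localization weights learned from covariates, predictions and scores, and the fixed-score methods of Guan (2023) and Gibbs et al. (2025).

For a random function $Z$, put $\|Z\|_{\rm rms}=\{\mathbb E Z(X)^2\}^{1/2}$. The expectation is over the sample, the randomization and a fresh $X$. With $\mathrm{Cov}_{\widehat C}(x)=\int_{\widehat C(x)}f(y\mid x)\,dy$, the risk is
$$\big\|\mathrm{Cov}_{\widehat C}-\tau\big\|_{\rm rms}\ \vee\ \big\||\widehat C|-|C_S^\circ|\big\|_{\rm rms}.\tag{1}$$
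For a class $\mathcal P$ of problems, $\mathfrak R_N^{\rm lab}(\mathcal P)$ is the minimax risk over all procedures, and $\mathfrak R_N^{\rm sc}(\mathcal P)$ is the minimax risk over score-only procedures.

All results are for large $N$, with constants independent of $N$, and follow two conventions.

- *Upper bounds* hold for all values of the class constants and every $P_X$. They are attained by quantile subtraction followed by split calibration, so marginal validity holds without the assumptions.
- *Lower bounds* use uniform $P_X$. They require $R$, and then $L,M,\sigma_{\rm up},L_{\rm len},1/\sigma_{\rm low},1/r_0$, to exceed fixed constants. They hold for the length error alone. For procedures returning sublevel sets of $S$, they also hold for the coverage error alone.

**Theorem 2** (Arbitrary scores)**.** *Fix $k\ge1$, $\beta>0$ and $\beta_q\ge0$. Let $\mathcal P$ contain all problems satisfying **A1**, **A2**, **H**$(\beta)$ and **Q**$(\beta_q)$. Then*
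$$\mathfrak R_N^{\rm lab}(\mathcal P)\asymp N^{-\max\{\phi(\beta_q),\,\phi(\beta)\}},\qquad \mathfrak R_N^{\rm sc}(\mathcal P)\asymp N^{-\max\{\phi(\beta_q),\,\min(\phi(\beta),1/4)\}},$$
*except that the score-only upper bound carries a factor $\log N$ when $\beta=d/2$.*

For $\beta<d/2$, scores therefore suffice for the full rate, with no continuity of $S$ in either argument. The estimator pools observations whose sublevel sets overlap in $\mathcal Y$, even when their score quantiles differ. Beyond $d/2$, further smoothness of the data cannot help.

**Proposition 3** (An independent response)**.** *Let $\mathcal P_0$ contain the problems of Theorem 2 in which $f(y\mid x)$ does not depend on $x$. Then*
$$\mathfrak R_N^{\rm sc}(\mathcal P_0)\gtrsim N^{-\max\{\phi(\beta_q),1/4\}},\qquad \mathfrak R_N^{\rm lab}(\mathcal P_0)\lesssim N^{-1/2}.$$

In the construction, the score reveals one of $p$ features of $Y$, chosen by $x$. A bounded density can bias every feature by order $p^{-1/2}$, while each feature is observed about $N/p$ times. The two scales meet at $p\asymp\sqrt N$.

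Covariate regularity is often imposed on distribution functions rather than densities. The corresponding condition, with the black box's argument frozen, is the following.

**H′**$(\beta)$**.** *$f\le L$, and for every set $B=\mathcal C_S(u,t)$ with $u\in\mathcal X$ and $t\in\mathbb R$,*
$$|\mathbb P(Y\in B\mid X=x)-\mathbb P(Y\in B\mid X=x')|\le L\|x-x'\|^\beta\qquad(x,x'\in\mathcal X).$$

**Proposition 4** (Smooth probabilities)**.** *Fix $\beta\in(0,1]$. Let $\mathcal P'$ contain all problems satisfying **A1**, **A2** and **H′**$(\beta)$. Then*
$$\mathfrak R_N^{\rm lab}(\mathcal P')\asymp N^{-\beta/(2\beta+d)},\qquad \mathfrak R_N^{\rm sc}(\mathcal P')\asymp N^{-\beta/(4\beta+d)}.$$

The proofs are in Section C.

## 3 Residual Scores: A Transition at Three Outputs

The hard scores of Section 2 are built for the purpose. We now take
$$S(x,y)=\|y-\mu(x)\|,\qquad \mu:\mathcal X\to\mathcal Y\ \text{measurable},\tag{2}$$
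with the Euclidean norm. Put $\gamma_1=\gamma_2=1/2$, and $\gamma_k=k/(4k-4)$ for $k\ge3$.

**Theorem 5** (Residual scores)**.** *Fix $k\ge1$ and $\beta>0$. Let $\mathcal P_{\rm res}$ contain all problems with a score (2) that satisfy **A1**, **A2** and **H**$(\beta)$. Then*
$$\mathfrak R_N^{\rm lab}(\mathcal P_{\rm res})\asymp N^{-\phi(\beta)},\qquad \mathfrak R_N^{\rm sc}(\mathcal P_{\rm res})\asymp N^{-\min\{\phi(\beta),\gamma_k\}},$$
*except that the score-only upper bound carries a factor $\log N$ when $\phi(\beta)=\gamma_k$.*

Since $\phi(\beta)<1/2$, there is no loss and no logarithm for $k\le2$.

The estimator expands the indicator of a ball in radial waves, each of which is a function of the score. As the centre varies, the waves of frequency $\omega$ span about $\omega^{k-1}$ directions. The indicator has energy at most of order $\omega^{-2}d\omega$ at that frequency. The variance is thus governed by $\int\omega^{k-3}d\omega$, which grows polynomially exactly when $k\ge3$.

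The next example shows that this growth is unavoidable, and that a ceiling below $1/2$ remains for smooth response densities.

**Proposition 6** (Lower bound with a fixed predictor)**.** *Let $k\ge3$ and $s\ge0$. There is a predictor $\mu$, independent of $N$ and affine if $d\ge k-1$, for which every score-only procedure has worst-case risk*
$$\gtrsim N^{-(k+2s)/(4(k-1+s))}.$$
*The worst case is over laws satisfying **A1** and **A2** in which $Y$ is independent of $X$ and has a density in $\mathcal H^s(L)$, or a density bounded by $L$ when $s=0$.*

The proofs are in Section D.

## 4 Comparison of Labels and Scores

With no smoothness assumed of $q_S$, the minimax exponents are as follows.

| Score | Data condition | Labels | Scores only |
|---|---|---|---|
| Residual, $k\le2$ | **H**$(\beta)$ | $\phi(\beta)$ | $\phi(\beta)$ |
| Residual, $k\ge3$ | **H**$(\beta)$ | $\phi(\beta)$ | $\min\{\phi(\beta),k/(4k-4)\}$ |
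| Arbitrary | **H**$(\beta)$ | $\phi(\beta)$ | $\min\{\phi(\beta),1/4\}$ |
| Arbitrary | **H′**$(\beta)$, $\beta\le1$ | $\phi(\beta)$ | $\beta/(4\beta+d)$ |

For $d=1$ and $\beta=2$, labels give the exponent $2/5$. Residual scores give $3/8$ with three outputs and $5/16$ with five, and arbitrary scores give $1/4$. With five outputs, a gap remains even if the density is jointly $2$-Hölder in $(x,y)$, because Proposition 6 caps the score-only exponent at $3/8$.

**What the comparison shows.** The rates of Anonymous (2026) can be improved from scores alone when the data are smoother than $q_S$ and $\beta_q<d/2$. For arbitrary scores with $\beta_q\ge d/2$, their exponent $\phi(\beta_q)$ is final for every transformation, kernel and learner that sees only scores.

The same holds for their structured exponent. Applying Proposition 3 to the first covariate gives a quantile map that is both additive and single-index. For $\beta_q\ge1/2$, the exponent $\beta_q/(2\beta_q+1)$ of their Corollary 24 is therefore optimal among score-only methods, even with an independent response.

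## 5 Conclusion

Whether to keep the labels is a choice made before the choice between adapting and localizing. Under the stated regularity, discarding them preserves the minimax rate for residuals with one or two outputs. With three or more outputs, or with general scores, it caps the exponent at a value that we identify exactly. Re-scoring removes the cap.

**Limitations.** The results concern worst-case root mean square error with bounded responses. The estimators are tuned to the class and are not designed for computational efficiency. The scores used for the score-only lower bounds of Section 2 depend on $N$ and have many pieces. A logarithmic gap remains at the transitions, and we do not prove a matching upper bound for Proposition 6 when $s>0$.

## A Extended Related Work

**Indirect observations.** Methods that estimate the response law from the new observations, as in Plassier et al. (2025b), keep the labels and are outside Definition 1. Observing one distance to a varying centre resembles tomography and random-coefficient regression (Johnstone and Silverman, 1990; Hoderlein et al., 2010). Those works recover a density under a regular design of directions. Our target is one quantile at each sampled centre, and the law of the centres is arbitrary.

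**Borrowed tools.** The fourth root is the familiar slow rate of regression over a Hilbert ball. Including the test covariate with a zero response is the device of Vovk (2001) and Azoury and Warmuth (2001), analysed by leaving one out as in Forster and Warmuth (2002). The complex product in (9) goes back to Salem and Zygmund (1947). Lemma 10 is the van Trees inequality (Gill and Levit, 1995). Section D.2 uses the classical lifting of spheres to hyperplanes and the Fourier slice identity (Natterer, 1986). Lemma 7(ii) is a mean-square form of Theorem 2 of Anonymous (2026).

## B Reduction and Estimation Tools

Constants $C$ may change from line to line. Put $\sigma_0=\sigma_{\rm low}\min\{1,r_0/(2M)\}$. Under **A1**, continuity gives $F(q_S(x)\mid x)=\tau$. Monotonicity then gives, for $t\in[-M,M]$,
$$F(t\mid x)-\tau=w\,(t-q_S(x))\quad\text{for some }w\in[\sigma_0,\sigma_{\rm up}].\tag{3}$$

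**Lemma 7** (Sets and thresholds)**.** *Assume **A1**, **A2** and $f\le L$.*

*(i) Every procedure yields an estimator $\hat t$, using the same information, with $\sigma_0|\hat t-q_S|\le L\big||\widehat C|-|C_S^\circ|\big|$ pointwise. If it returns sublevel sets, its threshold clipped to $[-M,M]$ satisfies $\sigma_0|\hat t-q_S|\le|\mathrm{Cov}_{\widehat C}-\tau|$.*

*(ii) Fit $\hat q$ on $\lfloor N/2\rfloor$ observations. Let $\widehat Q$ be the $\lceil(N'+1)\tau\rceil$-th smallest value of $S_i-\hat q(X_i)$ among the other $N'$. Then $\mathcal C_S(x,\hat q(x)+\widehat Q)$ has risk at most $C(\|\hat q-q_S\|_{\rm rms}+N^{-1/2})$.*

*Proof.* (i) The known function $v(t)=|\mathcal C_S(x,t)|$ is continuous and nondecreasing. Clip $|\widehat C(x)|$ to $[v(-M),v(M)]$, and let $\hat t$ be its smallest preimage in $[-M,M]$. The sublevel sets are nested, so $|F(\hat t\mid x)-\tau|\le L|v(\hat t)-v(q_S(x))|$. Clipping cannot increase either error, and (3) gives both claims.

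(ii) Condition on $\hat q$. The calibration scores have the continuous distribution function $\bar F(u)=\int F(\hat q(x)+u\mid x)P_X(dx)$. Hence $\bar F(\widehat Q)$ is a uniform order statistic, and $\mathbb E(\bar F(\widehat Q)-\tau)^2\le C/N$. By **A1**,
$$\sigma_{\rm low}(|\widehat Q|\wedge r_0)\le\Big|\int F(q_S(x)+\widehat Q\mid x)P_X(dx)-\tau\Big|\le|\bar F(\widehat Q)-\tau|+\sigma_{\rm up}\|\hat q-q_S\|_{L^1(P_X)}.$$
Coverage and length are bounded and Lipschitz in the threshold. Both errors at $x$ are therefore at most $C\{|\hat q(x)-q_S(x)|+(|\widehat Q|\wedge r_0)\}$. ∎

It remains to find minimax rates for estimating $q_S$. For measurable $t:\mathcal X\to[-M,M]$, define
$$g(x)=F(t(x)\mid x),\qquad \mathcal Tt=t-(g-\tau)/\sigma_{\rm up}.$$
By (3), $|\mathcal Tt-q_S|\le\rho|t-q_S|$ pointwise, where $\rho=\max\{1/2,1-\sigma_0/\sigma_{\rm up}\}<1$.

**Lemma 8** (Iteration)**.** *Let $\varepsilon_n$ be $n^{-\gamma}$ or $n^{-\gamma}\log(en)$, with $0<\gamma\le1/2$. Suppose that, for every $t$ and $n$, a rule using $n-1$ observations returns $t^+$ with*
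$$\|t^+-q_S\|_{\rm rms}\le\rho\|t-q_S\|_{L^2(P_X)}+C\varepsilon_n.\tag{4}$$
*Then $\lfloor N/2\rfloor$ observations give $\|\hat q-q_S\|_{\rm rms}\lesssim\varepsilon_N$. Condition (4) holds whenever $g$ can be estimated with error $C\varepsilon_n$, uniformly in $t$.*

*Proof.* Start from $t=0$ and put $I=\lceil\log N/\log(1/\rho)\rceil$. For $i=I,I-1,\dots,1$, apply the rule to a fresh batch with $n_i=\lceil N/(4i^2)\rceil$, and clip to $[-M,M]$. This uses at most $N\pi^2/24<N/2$ observations. Since $\varepsilon_{n_i}\le2i\varepsilon_N$, conditioning on earlier batches and applying Minkowski's inequality gives the error bound
$$2M\rho^I+C\varepsilon_N\sum_{i\ge1}i\rho^{i-1}\lesssim\varepsilon_N.$$
For the last claim, take $t^+=t-(\hat g-\tau)/\sigma_{\rm up}$. ∎

From now on, $t$ is fixed. Index the batch by $1,\dots,n-1$ and the test pair by $n$. Write $\|v\|_n^2=n^{-1}\sum_i|v_i|^2$, and identify a function on $\mathcal X$ with its values at $X_1,\dots,X_n$.

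**Lemma 9** (Exchangeable smoothing)**.** *Let $\psi_{ij}:\mathcal Y\to\mathbb R$, $i,j\le n$, depend measurably on $X_1,\dots,X_n$, so that permuting the covariates permutes both indices. Put*
$$\hat g(X_n)=\sum_{j<n}\psi_{nj}(Y_j),\qquad \bar g_i=\sum_{j\le n}\int\psi_{ij}(y)f(y\mid X_j)\,dy.$$
*For every bounded measurable $g_0$,*
$$\|\hat g-g_0\|_{\rm rms}\le\big\{\mathbb E\|\bar g-g_0\|_n^2\big\}^{1/2}+\Big\{\frac1n\sum_{i,j}\mathbb E\,\psi_{ij}(Y_j)^2\Big\}^{1/2}.$$

*Proof.* Let $\hat g_i=\sum_{j\ne i}\psi_{ij}(Y_j)$. By exchangeability, the squared left side is $n^{-1}\sum_i\mathbb E(\hat g_i-g_0(X_i))^2$. Conditionally on the covariates, the second moment of $\hat g_i-\bar g_i$ is
$$\sum_{j\ne i}\operatorname{Var}\psi_{ij}(Y_j)+\{\mathbb E\psi_{ii}(Y_i)\}^2\le\sum_j\mathbb E\psi_{ij}(Y_j)^2.$$
Minkowski's inequality concludes. ∎

We call the two terms the *bias* and the *noise*. Our weights will be entries of real orthogonal projections $H$, for which $\sum_{i,j}H_{ij}^2=\operatorname{rank}H$.

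**Lemma 10** (van Trees)**.** *Suppose that each of $N$ independent observations $O_i$ has density $1+\theta\cdot h$ relative to a probability $P_0$, with $|\theta\cdot h|\le1/2$ for all $\theta\in[-1,1]^p$. Assume*
$$N\,\mathbb E_0(c\cdot h)^2\le\|c\|^2\qquad(c\in\mathbb R^p).\tag{5}$$
*Give $\theta$ independent coordinates with density $\cos^2(\pi u/2)$ on $[-1,1]$. Then every possibly randomized estimator $\widehat T$ and every $c$ satisfy $\mathbb E(\widehat T-c\cdot\theta)^2\ge\|c\|^2/12$.*

*Proof.* Let $\Xi$ be the derivative in direction $c$ of the log joint density of $(\theta,O_1,\dots,O_N)$. The prior vanishes on the boundary, so integration by parts gives $\mathbb E[(\widehat T-c\cdot\theta)\Xi]=\|c\|^2$. Also
$$\mathbb E\Xi^2\le\pi^2\|c\|^2+2N\mathbb E_0(c\cdot h)^2\le12\|c\|^2.$$
Apply Cauchy–Schwarz. ∎

## C Proofs for Section 2

### C.1 A multiscale projection

Let $J=\lfloor\log_2n/(2\beta+d)\rfloor$. For $0\le l\le J$, let $e_l(x)$ be the vector of monomials
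$$\mathbb 1_Q(x)\{2^l(x-x_Q)\}^{\mathbf j},\qquad |\mathbf j|<\beta,$$
indexed also by the dyadic cubes $Q$ of side $2^{-l}$, with centres $x_Q$. It has $p_l\le C2^{ld}$ coordinates, and $\|e_l(x)\|\le C$.

Under **H**$(\beta)$, the piecewise Taylor polynomial of $f(y\mid\cdot)$ at level $l$ has error at most $C2^{-l\beta}$. Telescoping over levels gives
$$f(y\mid x)=\sum_{l=0}^Je_l(x)\cdot\Theta_l(y)+r(y\mid x),\qquad|r|\le C2^{-J\beta}.\tag{6}$$
By equivalence of norms on polynomials, each coordinate of $\Theta_l$ is at most $C2^{-l\beta}$ in absolute value. Thus $\|\Theta_l\|_{L^2(\mathcal Y)}\le C\Lambda_l$, where $\Lambda_l=2^{l(d/2-\beta)}$.

Let $u_1,\dots,u_n$ have norm at most $C$ in a Hilbert space $\mathbb H$, with real inner products. Define an operator from $\mathbb H^{p_l}$ to $(\mathbb C^n,\|\cdot\|_n)$ by
$$(A_l\Theta)_i=\langle e_l(X_i)\cdot\Theta,\,u_i\rangle.$$
The matrix $A_lA_l^*$ has entries $n^{-1}\{e_l(X_i)\cdot e_l(X_j)\}\langle u_i,u_j\rangle$ and trace at most $C$. Let $\mathcal N_l(\lambda)$ count its eigenvalues above $\lambda$.

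Given thresholds $\lambda_l>0$, let $H$ project onto the sum, over $l$, of the eigenspaces with eigenvalues above $\lambda_l$. This matrix is real, measurable and permutation-equivariant. It satisfies
$$\|(I-H)A_l\Theta\|_n\le\sqrt{\lambda_l}\,\|\Theta\|,\qquad\operatorname{rank}H\le\sum_l\mathcal N_l(\lambda_l),\qquad\mathcal N_l(\lambda)\le C/\lambda.\tag{7}$$

Finally, put $\zeta_l=n2^{-l(2\beta+d)}\ge1$. For $0<\kappa\le1/2$,
$$\sum_{l=0}^J\big(2^{ld}\zeta_l^\kappa/n\big)^{1/2}\lesssim n^{-\min\{\phi(\beta),(1-\kappa)/2\}},\tag{8}$$
with a factor $\log(en)$ if the two exponents coincide. Indeed, the sum is geometric, its first term is $n^{-(1-\kappa)/2}$, and its last is $O(n^{-\phi(\beta)})$. Its ratio is one exactly when the exponents coincide.

### C.2 Upper bounds in Theorem 2 and Proposition 3

Let $u_i\in L^2(\mathcal Y)$ be the indicator of $\mathcal C_S(X_i,t(X_i))$. Then $g(X_i)=\langle f(\cdot\mid X_i),u_i\rangle$, and $u_j(Y_j)=\mathbb 1\{S_j\le t(X_j)\}$ is available from the scores. We apply Lemma 9 in three ways.

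*Smooth quantile, scores only.* Suppose $\beta_q>0$. Let $H$ project onto the piecewise polynomials of level $J$, with $\beta_q$ in place of $\beta$. Take $g_0=q_S$ and
$$\psi_{ij}=H_{ij}\{t(X_j)-(u_j-\tau)/\sigma_{\rm up}\}.$$
Then $\bar g=H\mathcal Tt$, so
$$\|\bar g-q_S\|_n\le\|\mathcal Tt-q_S\|_n+\|(I-H)q_S\|_n\le\rho\|t-q_S\|_n+C2^{-J\beta_q}.$$
The noise is at most $C(2^{Jd}/n)^{1/2}$. Hence $t^+=\hat g$ satisfies (4) with $\varepsilon_n=n^{-\phi(\beta_q)}$.

*Smooth data, labels.* Let $H$ project onto the piecewise polynomials of level $J$. Take $g_0=g$ and $\psi_{ij}=H_{ij}u_i$, which re-scores $Y_j$ at $X_i$. By Minkowski's inequality and (6),
$$\|\bar g-g\|_n\le\int_{\mathcal Y}\|(I-H)f(y\mid\cdot)\|_n\,dy\le C2^{-J\beta}.$$
The noise is at most $C(2^{Jd}/n)^{1/2}$, giving $\varepsilon_n=n^{-\phi(\beta)}$. On $\mathcal P_0$, take $H_{ij}=1/n$ instead. The bias vanishes and $\varepsilon_n=n^{-1/2}$.

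*Smooth data, scores only.* Use the projection of (7) with $\lambda_l=1/(\Lambda_l\sqrt n)$. Take $g_0=g$ and $\psi_{ij}=H_{ij}u_j$. Now $\bar g=Hg$, and (6) gives $\|g-\sum_lA_l\Theta_l\|_n\le C2^{-J\beta}$. Bias and noise together are at most a constant times
$$2^{-J\beta}+\sum_l\big\{\Lambda_l\sqrt{\lambda_l}+(n\lambda_l)^{-1/2}\big\}=2^{-J\beta}+2\sum_l\big(2^{ld}\zeta_l^{1/2}/n\big)^{1/2}.$$
By (8) with $\kappa=1/2$, the exponent is $\min\{\phi(\beta),1/4\}$, with a logarithm only if $\beta=d/2$.

For each class, choose the best permitted rule and apply Lemmas 8 and 7(ii). ∎

### C.3 Lower bounds in Theorem 2 and Proposition 3

Put $\delta=\min\{\alpha,\tau\}/2$. Divide $\mathcal X$ into $p=m^d$ equal cubes. Let $\varphi_j$ be the copy, rescaled to cube $j$, of a fixed nonzero smooth function with values in $[0,1]$ and compact support in $(0,1)^d$.

For $\theta\in[-1,1]^p$, the derivatives of order $i$ of $m^{-b}\sum_j\theta_j\varphi_j$ are $O(m^{i-b})$. This function therefore has bounded Hölder norm of every order up to $b$. In both constructions, $m=\lceil N^{1/(2b+d)}\rceil$ and $\epsilon=m^{-b}$, so that $N\epsilon^2/p\le1$.

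*Labels.* Let $b=\beta\vee\beta_q$ and $S(x,y)=\|y\|$. Let $f_0$ be the radial density under which $\|Y\|$ is uniform on $[1,2]$. With $\eta=\mathbb 1_{[1-\delta,1]}-\mathbb 1_{[0,\delta]}$, set
$$f_\theta(y\mid x)=f_0(y)\Big\{1+\frac\epsilon4\,\eta(\|y\|-1)\sum_j\theta_j\varphi_j(x)\Big\}.$$
The score density lies in $[3/4,5/4]$ on $[1,2]$, and
$$q_S(x)=1+\tau+\frac{\delta\epsilon}4\sum_j\theta_j\varphi_j(x).$$
Thus **A1**, **A2**, **H**$(\beta)$ and **Q**$(\beta_q)$ hold. For the observation $(X,Y)$, the functions $h_j$ are bounded by $\epsilon/4$ and supported on disjoint cubes of mass $1/p$, so (5) holds.

Apply Lemma 10 at each $x$ and integrate. Every estimator of $q_S$ has worst-case error $\gtrsim\epsilon\asymp N^{-\phi(\beta\vee\beta_q)}$.

*Scores only.* Let $b=\beta_q\vee(d/2)$, so that $p\epsilon^2\le1$. Write $B_1,\dots,B_p\in\{-1,1\}$ for the first $p$ binary digits of $(y_1+R)/(2R)$, and $U\in[0,1]$ for the rescaled remainder. Under the uniform law on $\mathcal Y$, these variables are independent and uniform. Relative to that law, give $Y$ the density
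$$1+\frac14\operatorname{Im}\prod_{j=1}^p(1+\mathrm i\epsilon\theta_jB_j),\tag{9}$$
independently of $X$. The product has mean one and modulus at most $(1+\epsilon^2)^{p/2}<2$. Hence (9) is a density with values in $[1/2,3/2]$. Under it, $\mathbb EB_j=\epsilon\theta_j/4$, and $U$ remains uniform and independent of the digits.

For $x$ in cube $j$, put $\delta(x)=\delta\varphi_j(x)$ and
$$S(x,y)=\begin{cases}U,&\delta(x)<U<1-\delta(x),\\ \frac12+B_j|U-\frac12|,&\text{otherwise.}\end{cases}\tag{10}$$
The score density is $1-\epsilon\theta_j/4$ on $[0,\delta(x)]$, $1+\epsilon\theta_j/4$ on $[1-\delta(x),1]$, and one in between. Therefore
$$q_S(x)=\tau+\frac{\delta\epsilon}4\sum_j\theta_j\varphi_j(x),$$
and **A1** and **Q**$(\beta_q)$ hold. Taking $\theta=0$ shows that $|\mathcal C_S(x,t)|=t|\mathcal Y|$ on $[0,1]$, which gives **A2**. Condition **H**$(\beta)$ holds for every $\beta$.

For the observation $(X,S)$, the functions $h_j$ are again bounded by $\epsilon/4$ and supported on disjoint cubes. Lemma 10 gives error $\gtrsim\epsilon\asymp N^{-\max\{\phi(\beta_q),1/4\}}$.

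Lemma 7(i) transfers both bounds to (1). The second proves Proposition 3. Both apply to score-only procedures, and their maximum is the score-only rate of Theorem 2. ∎

### C.4 Proof of Proposition 4

*Upper bounds.* Use $m^d$ equal cubes $Q$ with centres $x_Q$, and the indicators $u_i$ of Section C.2.

With labels, let $H$ average within cubes and take $\psi_{ij}=H_{ij}u_i$. By **H′**, the bias is $O(m^{-\beta})$. The noise is at most $(m^d/n)^{1/2}$. Choose $m=\lceil n^{1/(2\beta+d)}\rceil$.

With scores, define $(A\Theta)_i=\langle\Theta_Q,u_i\rangle$ for $X_i\in Q$. The choice $\Theta_Q=f(\cdot\mid x_Q)$ has $\|\Theta\|^2\le Lm^d$ and $\|g-A\Theta\|_n\le Cm^{-\beta}$. Let $H$ be the spectral projection of $AA^*$ above $\lambda=(nm^d)^{-1/2}$, and take $\psi_{ij}=H_{ij}u_j$. As in (7), the error is at most a constant times
$$m^{-\beta}+(\lambda m^d)^{1/2}+(n\lambda)^{-1/2}=m^{-\beta}+2(m^d/n)^{1/4}.$$
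Choose $m=\lceil n^{1/(4\beta+d)}\rceil$. In both cases, Lemmas 8 and 7(ii) conclude.

*Lower bounds.* The radial example of Section C.3 with $b=\beta$ satisfies **H′**, which settles the label rate.

For scores, take $m=\lceil N^{1/(4\beta+d)}\rceil$, $\epsilon=m^{-\beta}$ and $p=\lfloor\epsilon^{-2}\rfloor$. Cut each of the $m^d$ cubes into $p$ slabs of equal volume. On the $j$-th slab of every cube, use (10) with $\delta(x)=\delta$. For $x\in Q$, replace (9) by
$$1+\frac14\varphi_Q(x)\operatorname{Im}\prod_{j=1}^p(1+\mathrm i\epsilon\theta_{Q,j}B_j).$$
If $u$ lies in a $j$-th slab and $t\in[0,1]$, then
$$\mathbb P(S(u,Y)\le t\mid X=x)=t-\frac\epsilon4\min\{t,1-t,\delta\}\sum_Q\theta_{Q,j}\varphi_Q(x).$$
This verifies **H′**, and **A1** and **A2** hold as before. On slab $j$ of $Q$, we have $q_S=\tau+\delta\epsilon\theta_{Q,j}\varphi_Q/4$.

Each parameter affects the law of $(X,S)$ on one slab only. Condition (5) holds because $N\epsilon^2/(16pm^d)\le Nm^{-4\beta-d}\le1$. Lemmas 10 and 7(i) give risk $\gtrsim\epsilon\asymp N^{-\beta/(4\beta+d)}$. ∎

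## D Proofs for Section 3

The label upper bound is in Section C.2. The radial example of Section C.3 has a residual score, so it gives the lower bound $N^{-\phi(\beta)}$ for both kinds of procedure. Theorem 5 then follows from Section D.1 and from Proposition 6 with $s=0$.

### D.1 Score-only upper bound in Theorem 5

*Radial expansion.* Extend functions on $\mathcal Y$ by zero, and write $\mathcal Fv(\xi)=\int v(y)e^{-\mathrm i\xi\cdot y}dy$. Let $\sigma$ be the uniform probability on the unit sphere, which is $\{-1,1\}$ when $k=1$. In polar coordinates $\xi=\omega\vartheta$, write $(2\pi)^{-k}d\xi=\sigma(d\vartheta)\,\mathsf m(d\omega)$. The measure $\mathsf m$ is proportional to $\omega^{k-1}d\omega$. Put
$$\varpi=1+\omega,\qquad\mu_i=\mu(X_i),\qquad\mathsf j(u)=\int\cos(u\vartheta_1)\,\sigma(d\vartheta).$$

Let $b_i(\omega)$ be the Fourier transform, which is real and radial, of the indicator of the centred ball of radius $t(X_i)_+$. For the unit ball this transform is $O(\varpi^{-(k+1)/2})$ (Stein, 1993, Chapter VIII). Scaling gives the same bound uniformly over radii at most $M$:
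$$|b_i(\omega)|\le C\varpi^{-(k+1)/2},\qquad\varpi^{-(k+1)}\mathsf m(d\omega)\le C\varpi^{-2}d\omega.\tag{11}$$
Define $u_i^\omega(\vartheta)=e^{-\mathrm i\omega\vartheta\cdot\mu_i}\in L^2(\sigma)$. These unit vectors have real inner products $\mathsf j(\omega\|\mu_i-\mu_j\|)$. With $f_i=f(\cdot\mid X_i)$, Fubini's theorem and Parseval's identity give
$$g_i^\omega:=\mathbb E[\mathsf j(\omega S_i)\mid X_i]=\langle\mathcal Ff_i(\omega\,\cdot),u_i^\omega\rangle,\qquad g(X_i)=\int b_i(\omega)\,g_i^\omega\,\mathsf m(d\omega).$$

*The estimator.* For $\omega\le n$, let $H^\omega$ be the projection of Section C.1 built from the vectors $u_i^\omega$, with thresholds $\lambda_l(\omega)$ chosen below. For $\omega>n$, put $H^\omega=0$. Apply Lemma 9 with $g_0=g$ and
$$\psi_{ij}(y)=\int_0^nb_i(\omega)\,H_{ij}^\omega\,\mathsf j(\omega\|y-\mu_j\|)\,\mathsf m(d\omega).$$
The value $\psi_{ij}(Y_j)$ depends on $Y_j$ only through $S_j$, so the rule is score-only.

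*Noise.* Condition on the covariates. Since $f\le L$, Plancherel's identity gives
$$\mathbb E\psi_{ij}(Y_j)^2\le L\int b_i(\omega)^2(H_{ij}^\omega)^2\,\mathsf m(d\omega).$$
By (7) and (11), the squared noise is at most
$$C\sum_l\mathbb E\int_0^n n^{-1}\mathcal N_l^\omega(\lambda_l(\omega))\,\varpi^{-2}d\omega.\tag{12}$$

*Bias.* Minkowski's inequality and (11) give
$$\|\bar g-g\|_n\le C\int\varpi^{-(k+1)/2}\,\|(I-H^\omega)g^\omega\|_n\,\mathsf m(d\omega).$$
Transforming (6) yields $g^\omega=\sum_lA_l^\omega\Theta_l^\omega+r^\omega$, where $\Theta_l^\omega=\mathcal F\Theta_l(\omega\,\cdot)$. By Plancherel's identity,
$$\int\|\Theta_l^\omega\|^2d\mathsf m\le C\Lambda_l^2,\qquad\int\|r^\omega\|_n^2\,d\mathsf m\le C2^{-2J\beta},\qquad\int\|g^\omega\|_n^2\,d\mathsf m\le L.$$
Use (7) on $[0,n]$, the last of these bounds on $(n,\infty)$, and Cauchy–Schwarz. This gives
$$\|\bar g-g\|_n\lesssim n^{-1/2}+2^{-J\beta}+\sum_l\Big\{\int_0^n\Lambda_l^2\lambda_l(\omega)\,\varpi^{-2}d\omega\Big\}^{1/2}.\tag{13}$$

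*Counting eigenvalues.* Put $D=2^{ld}\varpi^{k-1}$. We claim that, for every configuration of covariates and centres,
$$\mathcal N_l^\omega\big(1/(Dv)\big)\le CD(1+\log v)^{k-1}\qquad(v\ge1).\tag{14}$$
Take $p=1+\lceil2eR\sqrt k\,\omega+\log_2v\rceil$. Taylor's formula approximates each $u_i^\omega$ by a polynomial in $\vartheta$ of degree below $p$, with error at most $(\omega R\sqrt k)^p/p!\le2^{-p}$. On the sphere, these polynomials span at most $2p^{k-1}$ dimensions, because $\vartheta_k^2$ can be eliminated.

Thus $A_l^\omega$ is within Hilbert–Schmidt distance $C2^{-p}$ of an operator of rank at most $2p_lp^{k-1}$. The eigenvalues of $A_l^\omega(A_l^\omega)^*$ beyond that rank sum to at most $C4^{-p}$. At most $C4^{-p}Dv\le CD$ of them exceed $1/(Dv)$. Since $p\le C\varpi(1+\log v)$, this proves (14).

*Choice of thresholds.* Set $v=n\Lambda_l^2/D^2=\zeta_l\varpi^{-2(k-1)}$. If $v\ge1$, take $\lambda_l(\omega)=1/(Dv)$ and use (14). If $v<1$, take $\lambda_l(\omega)=1/(\Lambda_l\sqrt n)$ and use (7). In both cases,
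$$\Lambda_l^2\lambda_l(\omega)+\frac{\mathcal N_l^\omega(\lambda_l(\omega))}n\le\frac{CD}n\,\Gamma(v),\qquad\Gamma(v)=\begin{cases}\sqrt v,&v<1,\\(1+\log v)^{k-1},&v\ge1.\end{cases}$$
Combining (12) and (13),
$$\|\hat g-g\|_{\rm rms}\lesssim n^{-\phi(\beta)}+\sum_l\Big\{\frac{2^{ld}}n\int_1^\infty\varpi^{k-3}\,\Gamma\big(\zeta_l\varpi^{-2(k-1)}\big)\,d\varpi\Big\}^{1/2}.$$

For $k\ge3$, substitute $\varpi=\zeta_l^{1/(2k-2)}w$. The integral is at most
$$\zeta_l^{\kappa}\int_0^\infty w^{k-3}\,\Gamma\big(w^{-2(k-1)}\big)\,dw,\qquad\kappa=\frac{k-2}{2k-2}.$$
The new integrand equals $w^{-2}$ for $w>1$ and is integrable at zero. Since $(1-\kappa)/2=\gamma_k$, (8) gives the stated rate.

For $k\le2$, choose $0<\kappa<\min\{1/2,d/(2\beta+d)\}$. Then $\Gamma(v)\le Cv^\kappa$, so the integral is at most $C\zeta_l^\kappa$. Here $(1-\kappa)/2>\phi(\beta)$, and (8) gives $n^{-\phi(\beta)}$.

All bounds are uniform in $t$, $\mu$ and $P_X$. Lemmas 8 and 7(ii) conclude. ∎

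### D.2 Proof of Proposition 6

We place the centres on a hyperplane, so that a change of coordinates makes the squared score linear. Under a reference law, all oracle boundaries then pass through one point. We perturb the density on thin cones issuing from that point. An oracle boundary cuts these cones lengthwise, while most other level sets cross them and average the perturbation out.

*Reference law.* Put $K=k-1$ and $\mathcal A=[-K,1]\times[0,1]^{K-1}$. Choose a measurable $a:\mathcal X\to\mathcal A$ such that $a(X)$ is uniform. It can be affine if $d\ge K$; otherwise, split the binary digits of $x_1$. Set $\mu(x)=(a(x)/2,0)$.

Let $Z\in\mathbb R^K$ and $V\in\mathbb R$ be independent, with smooth compactly supported densities chosen as follows.

- $Z$ is symmetric, lies in $[-3,3]^K$, and has constant density $c_Z>0$ on $[0,2]^K$.
- $\mathbb P(V\le0)=\tau$, and $V$ has constant density $c_V>0$ on $[-12K-2,12K+2]$.

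Write $p_0$ for their joint density. Set $Y=(Z,(v_0+V-\|Z\|^2)^{1/2})$, with $v_0$ so large that the last coordinate is at least one. Then
$$S^2=T+v_0+\|a\|^2/4,\qquad T=V-a\cdot Z.\tag{15}$$
Observing $(X,S)$ is thus equivalent to observing $(X,T)$. We have $|a\cdot Z|\le6K$ and $\mathbb EZ=0$. Hence, given $a$, the variable $T$ has density $c_V$ and distribution function $\tau+c_Vt$ for $|t|\le6K+2$.

*Perturbations.* Fix a nonzero $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $|\chi^{(K)}|\le1$. For an integer $m$ and $\nu\in\{0,\dots,m-1\}^K$, define
$$G_\nu(z,v)=\chi(z_1-1)\,\chi^{(K)}\Big(\frac{mv}{z_1}-\nu_1\Big)\prod_{i=2}^K\chi\Big(\frac{mz_i}{z_1}-\nu_i\Big).$$
These functions are bounded by one and integrate to zero in $v$. Their supports are disjoint subsets of $[0,2]^{K+1}$, each of volume at most $(2/m)^K$.

Write $G_\theta=\sum_\nu\theta_\nu G_\nu$ and $\epsilon=m^{-s}/8$. For $\theta\in[-1,1]^{m^K}$, give $(Z,V)$ the density $p_\theta=p_0(1+\epsilon G_\theta)$, independently of $X$.

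The density of $Y$ at $y=(z,w)$, $w>0$, is $2w\,p_\theta(z,\|y\|^2-v_0)$. It has a fixed compact support in $\{w\ge1\}$. Derivatives of order $j$ of $G_\theta$ are $O(m^j)$, so this density is uniformly bounded and, for $s>0$, lies in a fixed $s$-Hölder ball.

*Information in the scores.* Put $\mathsf R_aG(t)=\int G(z,t+a\cdot z)\,dz$. The function $\mathsf R_aG_\theta$ vanishes for $|t|>4K+2$. The likelihood ratio of $(X,T)$ is therefore
$$1+\theta\cdot h=1+\epsilon c_Z\,\mathsf R_{a(X)}G_\theta(T).$$
It lies in $[7/8,9/8]$, because $2^Kc_Z\le1$.

For any coefficient vector $c$, we have $G_c=\partial_v^K\widetilde G_c$, where $\widetilde G_c$ is obtained by replacing $\chi^{(K)}$ with $(z_1/m)^K\chi$. Disjointness of the supports gives
$$\|G_c\|_{L^2}\le Cm^{-K/2}\|c\|,\qquad\|\widetilde G_c\|_{L^2}\le Cm^{-3K/2}\|c\|.$$
The Fourier transform of $\mathsf R_aG_c$ at $\omega$ is $\mathcal FG_c(-\omega a,\omega)$. Plancherel's identity and the substitution $\xi=-\omega a$ yield
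$$\int_{\mathbb R^K}\!\int(\mathsf R_aG_c)^2\,dt\,da=\frac1{2\pi}\iint\frac{|\mathcal FG_c(\xi,\omega)|^2}{|\omega|^K}\,d\xi\,d\omega=\frac1{2\pi}\iint|\mathcal FG_c|\,|\mathcal F\widetilde G_c|\le Cm^{-2K}\|c\|^2.$$
Thus $\mathbb E_0(c\cdot h)^2\le C_1m^{-2(K+s)}\|c\|^2$. Condition (5) holds for
$$m=\big\lceil(C_1N)^{1/(2K+2s)}\big\rceil.\tag{16}$$

*Effect at the oracle boundary.* Let $c_\nu(a)=\int G_\nu\,\mathbb 1\{v\le a\cdot z\}\,dz\,dv$, so that
$$\mathbb P_\theta(T\le0\mid a)=\tau+\epsilon c_Zc_V\,c(a)\cdot\theta.\tag{17}$$
Substitute $v=z_1(\nu_1+r_1)/m$ and $z_i=z_1(\nu_i+r_i)/m$ for $i\ge2$. The Jacobian is $(z_1/m)^K$, and $z_1$ cancels from the constraint $v\le a\cdot z$. With $a'=(a_2,\dots,a_K)$, we obtain
$$c_\nu(a)=C_\chi m^{-K}\,\Phi_{a'}\Big(ma_1+\sum_{i\ge2}a_i\nu_i-\nu_1\Big),$$
where $C_\chi=\int z_1^K\chi(z_1-1)\,dz_1>0$ and
$$\Phi_{a'}(u)=\int\chi^{(K-1)}\Big(u+\sum_{i\ge2}a_ir_i\Big)\prod_{i\ge2}\chi(r_i)\,dr_2\cdots dr_K.$$
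The function $\Phi_{a'}$ does not depend on $m$ or $\nu$. It is nonzero, since its Fourier transform is a product of nonzero entire functions. It is supported in $[1-K,1]$, so $c_\nu$ vanishes unless $a_1\in[1-K,1]$. Consequently
$$\int_{-K}^1c_\nu(a)^2\,da_1=C_\chi^2\,m^{-2K-1}\|\Phi_{a'}\|_{L^2}^2.$$
Summing over the $m^K$ indices and integrating over $a'$ gives
$$\mathbb E\|c(a(X))\|^2=C_2\,m^{-k},\qquad C_2>0.\tag{18}$$

*From probabilities to quantiles.* The deviation from $\tau$ in (17) is at most $\epsilon c_Zc_V2^{K+1}\le c_V/4$. On $[-2,2]$, the density of $T$ lies between $7c_V/8$ and $9c_V/8$. Its $\tau$-quantile $t_\theta(a)$ therefore lies in $[-2/7,2/7]$ and satisfies
$$\Big|\frac{t_\theta(a)}{\epsilon c_Z}+c(a)\cdot\theta\Big|\le\frac17|c(a)\cdot\theta|.$$
Under the prior of Lemma 10, $\mathbb E(c\cdot\theta)^2\le\|c\|^2$. By that lemma and Minkowski's inequality, every score-only estimator of $t_\theta(a)$ has Bayes root mean square error at least
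$$\epsilon c_Z\big(12^{-1/2}-1/7\big)\|c(a)\|\ge\epsilon c_Z\|c(a)\|/7.$$

By (15), $q_S^2=t_\theta(a)+v_0+\|a\|^2/4$. The score is bounded and at least one, so the density bounds for $T$ give **A1** with fixed constants. The volume of a ball intersected with $\mathcal Y$ is Lipschitz in its radius, which gives **A2**.

Finally, any estimator $\hat t$ with values in $[-M,M]$ satisfies $|\hat t^2-q_S^2|\le2M|\hat t-q_S|$. Integrating over $x$ and using (16) and (18),
$$\sup_\theta\|\hat t-q_S\|_{\rm rms}\gtrsim m^{-s-k/2}\asymp N^{-(k+2s)/(4(k-1+s))}.$$
Lemma 7(i) completes the proof. ∎
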